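\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{hyperref}

\def\R{\mathbf R}
\def\E{\mathbb E}
\def\bbP{\mathbb P}
\def\bt{\mathbf t}
\def\bT{\mathbf T}
\def\rT{\mathrm T}
\def\rZ{\mathrm Z}
\def\cK{\mathcal K}
\def\veps{\varepsilon}
\def\wstar{\overset{*}{\rightharpoonup}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assump}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\title[Rockafellian relaxation with random-field coefficients]{Rockafellian relaxation with random-field coefficients: a sharp roughness criterion for existence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
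Rockafellian relaxation lets a risk-averse optimizer reweight and displace the scenarios of a stochastic program at a price. This work determines when the relaxed problem has a solution if the scenarios are coefficient fields of an elliptic equation and displacements are priced in $L^2$, with no compactness imposed on them. For a random reaction coefficient in any dimension, and for a random diffusion coefficient in one dimension, a minimizer exists for all problem data if and only if almost every sample path agrees with no $C^2$ function on a set of positive measure. The law of the field is arbitrary. Moreover, there is a single control problem which, when driven by a Mat\'ern field of smoothness $\nu$, has a solution precisely when $\nu\le2$. For random advection, the analogous condition with $C^1$ in place of $C^2$ is shown to be sufficient.
\end{abstract}

\maketitle

\section{Introduction}

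Controls for systems with uncertain material properties are often chosen by minimizing a measure of risk, such as the Conditional Value-at-Risk (CVaR) \cite{RU,KS}. The outcome can be very sensitive to errors in the law assigned to the uncertainty. Rockafellian relaxation \cite{RCE,ACDR,TR} responds by allowing the optimizer to correct that law at a price. Antil, Bustos, Carney and Venegas \cite{ABCV} recently joined the two ideas for problems governed by partial differential equations. With quadratic penalties, their functional has the form
\begin{equation}\label{eq:Phi}
\Phi(z,\gamma;t,\bt)=\frac\alpha2\|z\|^2+\gamma+\kappa\,\E\Big[(1+t)\big(J(\xi+\bt,z)-\gamma\big)_{+,\delta}\Big]+\frac\vartheta2\,\E[t^2]+\frac\theta2\,\E\|\bt\|^2 .
\end{equation}
Here $z$ is the control, $J$ is the loss, $\kappa=(1-\beta)^{-1}$ encodes the CVaR level, and $(\cdot)_{+,\delta}$ is a smoothed positive part. The variable $t(\xi)$ changes the weight of the scenario $\xi$, and $\bt(\xi)$ moves it within the sample space $\Xi$.

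One aim of \cite{ABCV} is to dispense with finite-dimensional noise. The existence theorem there \cite[Theorem 4.1]{ABCV} confines the perturbations to compactly embedded function spaces over subsets that exhaust $\Xi$ almost everywhere. To obtain such embeddings, \cite[Remark 4.1]{ABCV} proposes finite-dimensional subsets. A Gaussian measure of infinite rank gives no mass to any finite-dimensional subspace, so this route is closed for Brownian motion and for Mat\'ern fields. Existence results for Wasserstein balls \cite{YKW} do not apply either, because they need closed balls of the sample space to be compact. We therefore ask: \emph{for which laws on $\Xi=L^2(\Omega)$ does \eqref{eq:Phi} have a minimizer as it stands?}

When $\xi$ determines a coefficient of the equation, the choice of $\bt(\xi)$ is a nonconvex control problem in the coefficients. Since Murat's examples \cite{Murat} it has been known that such problems may lack solutions, because minimizing sequences oscillate. For reaction coefficients, convexity of the cost restores existence \cite{BCM1}, but the cost in \eqref{eq:Phi} is in general not convex as a function of the coefficient. The closest general results are those of Baranger \cite{Baranger} and Ekeland and Lebourg \cite{EL}. For fixed $z$, $\gamma$ and weight, they give an optimal displacement for a dense $G_\delta$ set of scenarios. That set is not identified, and it may be null for the law at hand. Indeed, the underlying property is Fr\'echet differentiability, which for a convex function on a Hilbert space can fail almost everywhere with respect to every nondegenerate Gaussian measure \cite{MM}.

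The first contribution of this work is an answer in terms of sample paths. Call a function \emph{$k$-rough} if it agrees with no $C^k$ function on a set of positive measure. For reaction coefficients in every dimension and diffusion coefficients in one dimension, \eqref{eq:Phi} has a minimizer for all problem data if and only if almost every path is $2$-rough (Theorems \ref{thm:exist} and \ref{thm:iff}). No Gaussianity, stationarity or moment condition is assumed. For advection coefficients, $1$-roughness is sufficient. The diffusion and advection equations are of the two types used in the experiments of \cite{ABCV}.

The second contribution is to show that the transition occurs within one fixed problem. For this problem, a stationary Gaussian field with a spectral density admits a solution exactly when its fourth spectral moment is infinite (Theorem \ref{thm:gauss}). In the Mat\'ern family, $\nu=1/2$, $3/2$ and $2$ give solvable problems, whereas $\nu=5/2$ does not. Thus it is smoothness of the noise that obstructs existence.

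The mechanism is as follows. A minimizing sequence can oscillate only where two values of the coefficient are equally good. At such points $\xi(x)$ is a difference-of-convex function of a product of state and adjoint quantities, and this product has two derivatives. A rough path can satisfy such a relation only on a null set. For a path with a $C^2$ piece, we construct data for which oscillation is forced, and Kato's inequality shows that it persists for nearby paths. Excluding oscillation through the optimality conditions of a convexified problem is a classical strategy, see \cite{Raymond}. A perturbed compliance functional is also the source of the deterministic nonexistence example in \cite{BCM2}. In statistical mechanics, the removal of phase coexistence by disorder \cite{AW} is a related effect.

Section \ref{sec:prelim} fixes the setting and lists the quoted results. Section \ref{sec:single} treats one scenario at a time. Section \ref{sec:main} contains the existence theorem and its converse. Section \ref{sec:cases} specializes them to Gaussian fields and to finite-dimensional truncations, and Section \ref{sec:concl} records what remains open.

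\section{Notation and preliminaries}\label{sec:prelim}

Let $\Omega\subset\R^d$ be a bounded domain. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, $\|\cdot\|_{-1}$ for the norm of $H^{-1}(\Omega)$, and $|E|$ for Lebesgue measure. The control space $\rZ$ and the sample space $\Xi$ both equal $L^2(\Omega)$. The law $\bbP$ is any Borel probability measure on $\Xi$, taken with its completion. It is the law handed to the optimizer, so any corruption is already contained in it. A set is \emph{non-null} if it is not contained in a set of probability zero; it need not be measurable.

A field $w\in\Xi$ produces the coefficient $m=\phi(w)$ through a bounded continuous \emph{link function} $\phi:\R\to\R^n$. Let $M$ be the diameter of $\phi(\R)$, and let $\cK$ be the set of measurable $m$ with values in the closed convex hull of $\phi(\R)$. In the weak$^*$ topology of $L^\infty$, the convex set $\cK$ is compact and metrizable.

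\begin{assump}[The state equation]\label{as:state}
The operators $A_m:H^1_0(\Omega)\to H^{-1}(\Omega)$ for $m\in\cK$, the source $f$, the target $u_\star$ and the integer $k$ are as in one of the following cases.
\begin{enumerate}
\item[(R)] $A_mu=-\Delta u+mu$, with $n=1$, $\phi\ge0$, $f,u_\star\in L^2(\Omega)$ and $k=2$.
\item[(D)] $A_mu=-(u'/m)'$ on $\Omega=(0,1)$, with $n=1$, $\inf\phi>0$, $f,u_\star\in H^1(\Omega)$ and $k=2$.
\item[(A)] $A_mu=-\Delta u+m\cdot\nabla u$, with $n=d$, $f,u_\star\in L^2(\Omega)$ and $k=1$.
\end{enumerate}
\end{assump}

This assumption holds throughout. We set
\[
s(m,z):=A_m^{-1}(f+z),\qquad F(m,z):=\tfrac12\|s(m,z)-u_\star\|^2,\qquad J(w,z):=F(\phi(w),z).
\]
Let $\alpha,\vartheta,\theta>0$, $\beta\in(0,1)$ and $\delta\ge0$. Put $(x)_{+,\delta}=\delta\log(1+e^{x/\delta})$ for $\delta>0$ and $(x)_{+,0}=x_+$. This function is convex, nondecreasing, $1$-Lipschitz and at least $x_+$. With $\rT:=L^2(\bbP)$ and $\bT:=L^2(\bbP;\Xi)$, the Rockafellian problem is
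\begin{equation}\label{eq:P}
\min\big\{\Phi(z,\gamma;t,\bt)\;:\;(z,\gamma,t,\bt)\in\rZ\times\R\times\rT\times\bT,\ \ 1+t\ge0,\ \ \E[t]=0\big\}.
\end{equation}
We denote its value by $\inf\Phi$.

\begin{definition}[Rough function]
Let $k\in\{1,2\}$. A function $\xi\in\Xi$ is \emph{$k$-rough} if $|\{x\in\Omega:\xi(x)=g(x)\}|=0$ for every $g\in C^k(\R^d)$.
\end{definition}

Fix an orthonormal basis of $\Xi$, for instance a Karhunen--Lo\`eve basis, and let $\Pi_N$ be the orthogonal projection onto the span of its first $N$ elements.

\begin{definition}[Tight sequence]
A bounded sequence $(\bt_j)$ in $\bT$ is \emph{tight} if $\sup_j\E\|\bt_j-\Pi_N\bt_j\|^2\to0$ as $N\to\infty$. A minimizing sequence for \eqref{eq:P} is tight if its last component is.
\end{definition}

We use four known results.
\begin{enumerate}[label=(T\arabic*)]
\item\label{T:lusin} \emph{Lusin property.} If $v\in W^{k,1}_{\rm loc}(\Omega)$, then up to a null set $\Omega$ is a countable union of measurable sets on each of which $v$ coincides with a function in $C^k(\R^d)$ \cite{CZ,Liu}. The same holds with $k=2$ if $v$ is locally a difference of convex functions \cite{Alberti}, \cite[Corollary 1.5]{AH}.
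\item\label{T:chatter} \emph{Chattering.} Every measurable function $\Omega\to[0,1]$ is a weak$^*$ limit of characteristic functions.
\item\label{T:fatou} \emph{Fatou's lemma in several dimensions} \cite{Balder}. Let $U_j$ be integrable random vectors in $\R^l$ whose negative parts are uniformly integrable and whose expectations converge. Then there is an integrable $U$ which is almost surely a cluster point of $(U_j)$ and satisfies $\E[U]\le\lim_j\E[U_j]$ componentwise.
\item\label{T:kato} \emph{Kato's inequality} \cite{Kato}. Let $v\in W^{2,1}(B)$ on a ball $B$, and let $\varsigma:B\to[-1,1]$ be measurable with $\varsigma v=|v|$. Then $\int_B|v|\,\Delta\zeta\ge\int_B\zeta\,\varsigma\,\Delta v$ for all $0\le\zeta\in C_c^\infty(B)$. The values of $\varsigma$ on $\{v=0\}$ do not matter, since $\Delta v=0$ a.e.\ on that set.
\end{enumerate}

Given $m$ and $z$, let $u=s(m,z)$, and let the adjoint state $p\in H_0^1(\Omega)$ solve $A_m^*p=u-u_\star$. In case (D) we also use the fluxes $\sigma=u'/m$ and $\tau=p'/m$. The \emph{sensitivity} $y=y(m,z)$ is
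\[
y=up\ \text{ in (R)},\qquad y=-\sigma\tau\ \text{ in (D)},\qquad y=p\nabla u\ \text{ in (A)}.
\]

\begin{lemma}\label{lem:F}
The operators $A_m$ have uniformly bounded inverses, and the following hold.
\begin{enumerate}[label=(\roman*)]
\item $|F(m,z)-F(m,\tilde z)|\le C_F(1+\|z\|+\|\tilde z\|)\,\|z-\tilde z\|_{-1}$, where $C_F$ depends only on $\Omega$, $\phi$, $f$ and $u_\star$.
\item If $m_j\wstar m$ and $z_j\to z$, then $u_j\to u$ in $L^2(\Omega)$. Hence $F$ is continuous on $\cK\times\rZ$. Moreover, $(u_j,p_j)\to(u,p)$ in $H^1$ in case {\rm(R)}, and $(\sigma_j,\tau_j)\to(\sigma,\tau)$ in $H^1$ in case {\rm(D)}.
\item For $\tilde m\in\cK$, the derivative of $\veps\mapsto F(m+\veps(\tilde m-m),z)$ at $0^+$ is $-\int_\Omega y\cdot(\tilde m-m)$.
\item If $z\in H^1(\Omega)$, then $y\in L^1(\Omega;\R^n)\cap W^{k,1}_{\rm loc}(\Omega;\R^n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In cases (R) and (D) the operators are uniformly coercive. In case (A) each $A_m$ is invertible \cite[Theorem 8.3]{GT}. In cases (R) and (A), suppose that $m_j\wstar m$, that $(v_j)$ is bounded in $H^1_0$, and that $A_{m_j}v_j\to g$ in $H^{-1}$. The lower-order terms are bounded in $L^2$, hence precompact in $H^{-1}$. So $(v_j)$ is precompact in $H^1_0$, and passing to the limit shows that $v_j\to A_m^{-1}g$ in $H^1_0$. Taking $g=0$ gives the uniform bound on the inverses by contradiction, and then (ii) follows in these two cases. In case (D), (ii) follows from the formulas
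\[
u(x)=\int_0^xm\sigma,\qquad \sigma=\frac{\int_0^1mg}{\int_0^1m}-g,\qquad g(x)=\int_0^x(f+z),
\]
and their analogues for $p$ and $\tau$.

The uniform bound gives (i). The map $\veps\mapsto A_{m+\veps(\tilde m-m)}$ has a derivative $\dot A$ in operator norm, so the derivative in (iii) is $-\langle\dot Au,p\rangle$, which is the stated integral. For (iv), interior regularity gives $u,p\in H^2_{\rm loc}$ in case (R) and $p,\nabla u\in H^1_{\rm loc}$ in case (A). In case (D), both $\sigma'=-(f+z)$ and $\tau'=u_\star-u$ belong to $H^1$.
\end{proof}

\section{The single-scenario problem}\label{sec:single}

This section shows that a rough scenario has an optimal displacement, whatever its weight and whatever the value of $\gamma$. We begin with a problem on the real line.

\subsection{The pointwise problem}

For $w,X\in\R$ and $Y\in\R^n$, define
\[
H(w;X,Y):=\tfrac12(w-X)^2-Y\cdot\phi(w),\qquad h(X,Y):=\min_{w\in\R}H(w;X,Y),
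\]
and let $W(X,Y)$ be the set of minimizers. Since $h(X,Y)\le H(X;X,Y)$, we have
\begin{equation}\label{eq:bound}
\tfrac12(w-X)^2\le H(w;X,Y)-h(X,Y)+M|Y|.
\end{equation}
Thus $W$ is locally bounded, and its graph is closed. The functions $w_-:=\min W$ and $w_+:=\max W$ are therefore lower and upper semicontinuous, respectively.

A \emph{d.c.\ function} is a difference of two finite convex functions. The first two parts of the next lemma are instances of Zaj\'\i\v cek's description of the singular set of a convex function \cite{Zajicek}. We include the short proof.

\begin{lemma}\label{lem:ties}
Let $a<b$.
\begin{enumerate}[label=(\roman*)]
\item There is a d.c.\ function $\psi$ on $\R^n$ such that $X=\psi(Y)$ whenever $W(X,Y)$ meets both $(-\infty,a]$ and $[b,\infty)$.
\item If $n=1$, there is a d.c.\ function $\tilde\psi$ on $\R$ such that $Y=\tilde\psi(X)$ whenever $\phi(W(X,Y))$ meets both $(-\infty,a]$ and $[b,\infty)$.
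\item If $\psi$ is any d.c.\ function, $g\in C^k(\R^d;\R^n)$, and $E\subset\Omega$ has positive measure, then $\psi\circ g$ agrees with a function in $C^k(\R^d)$ on a subset of $E$ of positive measure.
\end{enumerate}
\end{lemma}

\begin{proof}
The function
\[
G(X,Y):=\tfrac12X^2-h(X,Y)=\max_w\big\{Xw+Y\cdot\phi(w)-\tfrac12w^2\big\}
\]
is convex, and $(w,\phi(w))\in\partial G(X,Y)$ for $w\in W(X,Y)$. For $c\in\{a,b\}$ let $G_c(Y):=\inf_X\{G(X,Y)-cX\}$. This function is convex with values in $[-\infty,\infty)$, so it is finite everywhere once it is finite somewhere. At a point $(X,Y)$ as in (i), both $a$ and $b$ are subgradients of $G(\cdot,Y)$ at $X$. Hence $G_c(Y)=G(X,Y)-cX$, and $\psi=(G_a-G_b)/(b-a)$ has the required property. If there is no such point, any $\psi$ will do. Exchanging the roles of $X$ and $Y$ proves (ii).

For (iii) with $k=1$, note that $\psi\circ g$ is locally Lipschitz and use \ref{T:lusin}. Let $k=2$. On a bounded set, a finite convex function is a supremum of affine functions with bounded slopes. On a ball, its composition with $g$ is thus a supremum of $C^2$ functions with uniformly bounded Hessians, and becomes convex when a multiple of $|x|^2$ is added. So \ref{T:lusin} applies again.
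\end{proof}

\subsection{Minimizing sequences}

Fix $\xi\in\Xi$, $z\in H^1(\Omega)$ and a convex function $\ell:\R\to\R$, and consider
\begin{equation}\label{eq:I}
I(w):=\ell\big(J(w,z)\big)+\frac\theta2\|w-\xi\|^2,\qquad w\in\Xi.
\end{equation}

\begin{prop}\label{prop:single}\hfill
\begin{enumerate}[label=(\roman*)]
\item If $w$ minimizes $I$, there is $\lambda\in\partial\ell(J(w,z))$ such that $w(x)\in W\big(\xi(x),\lambda y(x)/\theta\big)$ a.e., where $y=y(\phi(w),z)$.
\item If $\xi$ is $k$-rough, every minimizing sequence of $I$ has a subsequence that converges strongly in $\Xi$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $(w_j)$ be minimizing. Along a subsequence, $\phi(w_j)\wstar m$ and $\frac\theta2\|w_j-\xi\|^2\to Q$. Let $\mathcal C$ be the closure in $\cK\times\R$ of the set of pairs $\big(\phi(w),\frac\theta2\|w-\xi\|^2\big)$ with $w\in\Xi$. Splicing two fields along sets given by \ref{T:chatter} shows that $\mathcal C$ is convex. By continuity of $F$, the pair $(m,Q)$ minimizes $\ell(F(\tilde m,z))+\tilde Q$ over $(\tilde m,\tilde Q)\in\mathcal C$. Put $y=y(m,z)$. Differentiating along segments gives
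\[
\max_{\lambda\in\partial\ell(F(m,z))}\Big\{\tilde Q-Q-\lambda\int_\Omega y\cdot(\tilde m-m)\Big\}\ge0\qquad\text{for all }(\tilde m,\tilde Q)\in\mathcal C .
\]
The expression in braces is affine in $\lambda$ and in $(\tilde m,\tilde Q)$, and $\lambda$ ranges over a compact interval. By the minimax theorem, a single $\lambda$ serves for all of $\mathcal C$.

Set $Y=\lambda y/\theta$. The field $w_-(\xi,Y)$ belongs to $\Xi$ by \eqref{eq:bound}. Inserting the corresponding pair yields $\int h(\xi,Y)\ge\lim_j\int H(w_j;\xi,Y)$, that is,
\begin{equation}\label{eq:gap}
0\le H(w_j;\xi,Y)-h(\xi,Y)\longrightarrow0\quad\text{in }L^1(\Omega).
\end{equation}
For a constant sequence, this is (i).

Now let $\xi$ be $k$-rough, and suppose that $w_-(\xi,Y)<w_+(\xi,Y)$ on a set of positive measure. Then there are rationals $a<b$ with $w_-\le a<b\le w_+$ on a set $E$ of positive measure. By Lemma \ref{lem:ties}(i), $\xi=\psi(Y)$ on $E$. By Lemma \ref{lem:F}(iv) and \ref{T:lusin}, we may shrink $E$ so that $Y$ agrees on it with a $C^k$ map. Lemma \ref{lem:ties}(iii) now contradicts the roughness of $\xi$.

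Hence $W(\xi(x),Y(x))$ is a single point $w(x)$ for a.e.\ $x$. Along a subsequence the convergence in \eqref{eq:gap} holds a.e., and therefore $w_j\to w$ a.e. By \eqref{eq:bound} and \eqref{eq:gap}, the functions $(w_j-\xi)^2$ are uniformly integrable. So $w_j\to w$ in $\Xi$.
\end{proof}

\section{Analysis of the Rockafellian problem}\label{sec:main}

We now return to \eqref{eq:P}. We first reduce existence to tightness, then prove tightness for rough noise, and finally show that roughness is necessary.

\subsection{Preliminary reductions}

For given $(z,\gamma)$ and $r\ge0$, let $I_{\xi,r}$ be the functional \eqref{eq:I} with $\ell=\kappa r(\cdot-\gamma)_{+,\delta}$, and put $V(\xi,r):=\inf I_{\xi,r}$. Since $I_{\xi,r}(w)$ is continuous in $(\xi,r,w)$, the function $V$ is Borel. Let $L:=\kappa\max_{m\in\cK}(F(m,z)-\gamma)_{+,\delta}$. Both $I_{\xi,r}(w)$ and $V(\xi,r)$ are $L$-Lipschitz in $r$, and $0\le V(\xi,r)\le Lr$.

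\begin{lemma}\label{lem:reduce}
Every minimizing sequence $(z_j,\gamma_j;t_j,\bt_j)$ for \eqref{eq:P} is bounded, and has a subsequence along which $(z_j,\gamma_j)$ converges strongly to some $(z,\gamma)$. Along any such subsequence:
\begin{enumerate}[label=(\roman*)]
\item $(z,\gamma;t_j,\bt_j)$ is also minimizing;
\item $z\in H^1_0(\Omega)$ and $\alpha\|z\|_{H^1_0}\le\kappa C_F(1+2\|z\|)$;
\item with $r_j=1+t_j$, the gaps $e_j(\xi):=I_{\xi,r_j(\xi)}(\xi+\bt_j(\xi))-V(\xi,r_j(\xi))\ge0$ satisfy $\E[e_j]\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
As $J\ge0$, the second and third terms of $\Phi$ add up to at least $\gamma+\kappa(-\gamma)_+\ge\min\{1,\kappa-1\}|\gamma|$. This gives boundedness. Pass to a subsequence with $\gamma_j\to\gamma$ and $z_j\rightharpoonup z$. Then $z_j\to z$ in $H^{-1}$, and Lemma \ref{lem:F}(i) gives
\[
\inf\Phi\le\Phi(z,\gamma;t_j,\bt_j)=\inf\Phi-\tfrac\alpha2\big(\|z_j\|^2-\|z\|^2\big)+o(1).
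\]
Hence $z_j\to z$ strongly, and (i) holds.

For $v\in\rZ$ and $\veps\in\R$, compare $(z+\veps v,\gamma;t_j,\bt_j)$ with $(z,\gamma;t_j,\bt_j)$ and let $j\to\infty$. This yields
\[
0\le\tfrac\alpha2\big(\|z+\veps v\|^2-\|z\|^2\big)+\kappa C_F\big(1+2\|z\|+|\veps|\,\|v\|\big)\,|\veps|\,\|v\|_{-1}.
\]
Thus $\alpha|(z,v)|\le\kappa C_F(1+2\|z\|)\|v\|_{-1}$, and (ii) follows by duality.

For (iii), fix a dense sequence in $\Xi$, and let $\hat w_j(\xi)$ be its first element at which $I_{\xi,r_j(\xi)}$ is within $1/j$ of its infimum. Then $\hat\bt_j(\xi):=\hat w_j(\xi)-\xi$ is measurable and $\frac\theta2\|\hat\bt_j\|^2\le Lr_j+1$, so $\hat\bt_j\in\bT$. Using it as a competitor gives $\E[e_j]\le\Phi(z,\gamma;t_j,\bt_j)-\inf\Phi+1/j$.
\end{proof}

The next lemma shows that no compactness is needed in the way the perturbations depend on $\xi$.

\begin{lemma}\label{lem:tight}
If \eqref{eq:P} has a tight minimizing sequence, then it has a solution. More precisely, every cluster point of $(z_j,\gamma_j)$ can be completed to a solution.
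\end{lemma}

\begin{proof}
Take $(z,\gamma)$ as in Lemma \ref{lem:reduce}. Choose $N_1<N_2<\cdots$ with $\sup_j\E\|\bt_j-\Pi_{N_i}\bt_j\|^2\le2^{-i}$, and set
\[
\Lambda(v):=\|v\|^2+\sum_{i\ge1}\|v-\Pi_{N_i}v\|^2 .
\]
Then $\E[\Lambda(\bt_j)]$ is bounded. The sublevel sets of $\Lambda$ are precompact in $\Xi$, because $\|v-\Pi_{N_i}v\|^2\le\Lambda(v)/i$.

Let $U_j:=I_{\xi,1+t_j}(\xi+\bt_j)+\frac\vartheta2t_j^2\ge0$. Since $(t_j)$ is bounded in $\rT$, we may apply \ref{T:fatou} to a subsequence of $(U_j,\Lambda(\bt_j),t_j,-t_j)$. We obtain an integrable pointwise cluster point $(U,\Lambda_*,t,-t)$ with $1+t\ge0$, $\E[t]=0$ and $\E[U]\le\lim_j\E[U_j]$. For a.e.\ $\xi$, the vectors $\bt_j(\xi)$ are precompact along the subsequence that realizes this cluster point. Hence some $v\in\Xi$ satisfies
\[
I_{\xi,1+t(\xi)}(\xi+v)+\tfrac\vartheta2\,t(\xi)^2=U(\xi).
\]
The set of such pairs $(\xi,v)$ is product measurable, so Aumann's selection theorem provides a measurable choice $v=\bt(\xi)$. Integrability of $U$ gives $(t,\bt)\in\rT\times\bT$. Finally, $\Phi(z,\gamma;t,\bt)=\frac\alpha2\|z\|^2+\gamma+\E[U]\le\inf\Phi$.
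\end{proof}

\subsection{Existence for rough noise}

\begin{theorem}\label{thm:exist}
Let Assumption \ref{as:state} hold, and suppose that $\bbP$-almost every $\xi$ is $k$-rough. Then, for all $\alpha,\vartheta,\theta>0$, $\beta\in(0,1)$ and $\delta\ge0$, every minimizing sequence for \eqref{eq:P} is tight, and \eqref{eq:P} has a solution.
\end{theorem}

\begin{proof}
Suppose that a minimizing sequence is not tight. After passing to a subsequence, there are $N_j\to\infty$ such that the expectations of $R_j:=\|\bt_j-\Pi_{N_j}\bt_j\|^2$ are bounded away from zero. We may also assume the conclusions of Lemma \ref{lem:reduce}, and that $e_j\to0$ almost surely.

Fix $K>0$ and a $k$-rough $\xi$ with $e_j(\xi)\to0$. Any subsequence along which $r_j(\xi)\le K$ has a further subsequence along which $r_j(\xi)$ converges to some $r$. By the Lipschitz dependence on $r$, the fields $\xi+\bt_j(\xi)$ then form a minimizing sequence of $I_{\xi,r}$. Since $z\in H^1_0(\Omega)$, Proposition \ref{prop:single}(ii) gives a strongly convergent subsequence, and along it $R_j(\xi)\to0$. This proves that $\mathbf 1_{\{r_j\le K\}}R_j\to0$ almost surely.

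Because $\bbP(r_j>K)\le1/K$, it follows that $R_j\to0$ in probability. Moreover, $\frac\theta2R_j\le\frac\theta2\|\bt_j\|^2\le Lr_j+e_j$, and the right-hand side is uniformly integrable. So $\E[R_j]\to0$, a contradiction. Lemma \ref{lem:tight} now gives a solution.
\end{proof}

\begin{remark}\label{rem:density}
At a solution of \eqref{eq:P}, let $q:=\kappa(J(\xi+\bt,z)-\gamma)_{+,\delta}$. Optimality in $t$ says that $1+t$ is the projection in $\rT$ of $1-q/\vartheta$ onto the set of probability densities. Hence $1+t=(\mu-q/\vartheta)_+$ for some constant $\mu$. Since $\E[t]=0$, we get $|t|\le\vartheta^{-1}\operatorname{osc}q$ almost surely. In particular, optimal densities are bounded, as required in \cite{ABCV}.
\end{remark}

\subsection{A stable obstruction to existence}

In this subsection we consider case (R) or (D), with a nonconstant nondecreasing link $\phi$. For $\inf\phi<a<b<\sup\phi$, let $\Sigma_{ab}$ be the set of $(X,Y)\in\R\times(0,\infty)$ such that $\phi(W(X,Y))$ meets both $(-\infty,a]$ and $[b,\infty)$ but is disjoint from $[a,b]$. It is the intersection of a closed set and an open set. Hence it is $\sigma$-compact, and so is its projection $S_{ab}$ onto the $X$-axis.

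Write $c=(a+b)/2$ and $\varrho=(b-a)/2$. If $w\in W(X,Y)$ and $\tilde w\in W(X,\tilde Y)$, adding the two minimality inequalities gives $(\tilde Y-Y)(\phi(\tilde w)-\phi(w))\ge0$. Consequently, for $(X,Y)\in\Sigma_{ab}$, any $\tilde Y\in\R$ and any $\tilde w\in W(X,\tilde Y)$,
\begin{equation}\label{eq:jump}
|\phi(\tilde w)-c|\ge\varrho\qquad\text{and}\qquad(\tilde Y-Y)\,\big(\phi(\tilde w)-c\big)\ge0 .
\end{equation}

\begin{lemma}\label{lem:halfline}
The sets $S_{ab}$ with $a$ and $b$ rational cover a half-line $(-\infty,X_*]$.
\end{lemma}

\begin{proof}
Fix $\inf\phi<c_1<c_2<\sup\phi$, let $w_i$ be the smallest solution of $\phi(w)=c_i$, and let $X<w_1$. The sets
\[
\{Y\ge0:\phi(w_+(X,Y))<c_1\}\qquad\text{and}\qquad\{Y\ge0:\phi(w_-(X,Y))>c_1\}
\]
are disjoint and relatively open. The first contains $0$, and the second contains all large $Y$. So some $Y>0$ lies in neither. If $c_1\in\phi(W(X,Y))$, then $w_1\in W(X,Y)$, and comparison with $w=X$ and $w=w_2$ gives
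\[
\frac{(w_1-X)^2}{2M}\le Y\le\frac{(w_2-X)^2-(w_1-X)^2}{2(c_2-c_1)} .
\]
The left side is quadratic in $X$ and the right side is affine, so this fails for all $X\le X_*$ if $X_*$ is negative enough. For such $X$, the compact set $\phi(W(X,Y))$ omits $c_1$ and has points on both sides of it. Any rationals $a<c_1<b$ close enough to $c_1$ then give $(X,Y)\in\Sigma_{ab}$.
\end{proof}

Given $a$, $b$ and a ball $B$ with $\overline B\subset\Omega$, call a pair $(\xi,\chi)\in\Xi\times W^{2,1}(B)$ \emph{critical} if
\begin{equation}\label{eq:critical}
N(\xi,\chi):=\{x\in B:(\xi(x),\chi(x))\notin\Sigma_{ab}\}\qquad\text{satisfies}\qquad|N(\xi,\chi)|\le\frac{\varrho\,|B|}{32M}.
\end{equation}
In the next result, the data are chosen before the law $\bbP$.

\begin{prop}\label{prop:non}
Fix $\beta\in(0,1)$ and $\delta,\vartheta>0$. Let $(\xi_0,\chi_0)$ be critical, with $\chi_0\in C^2(\R^d)$ and
\begin{equation}\label{eq:chi}
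0<\max_{\overline B}\chi_0\le2\min_{\overline B}\chi_0 .
\end{equation}
Then there are data $f,u_\star$, parameters $\alpha,\theta>0$ and a number $\veps>0$ such that \eqref{eq:P} has no solution for any law $\bbP$ under which the following set is non-null:
\[
\mathcal U_\veps:=\big\{\xi:\text{ there is a critical pair }(\xi,\chi)\text{ with }\|\xi-\xi_0\|+\|\chi-\chi_0\|_{W^{2,1}(B)}<\veps\big\}.
\]
\end{prop}

\begin{proof}
\emph{Step 1: choice of the data.} Put $N_0=N(\xi_0,\chi_0)$. We construct $f$, $u_\star$, $m_0\in\cK$ and a bounded function $y_0$ with $y_0=\chi_0$ on $B$, such that
\begin{equation}\label{eq:m0}
\phi(w_-(\xi_0,y_0))\le m_0\le\phi(w_+(\xi_0,y_0))\ \text{ in }\Omega,\qquad m_0=c\ \text{ in }B\setminus N_0,
\end{equation}
and such that, with $u_0=s(m_0,0)$,
\begin{equation}\label{eq:support}
F(m,0)\ge F(m_0,0)-\int_\Omega y_0\,(m-m_0)+\tfrac12\|s(m,0)-u_0\|^2\qquad\text{for all }m\in\cK .
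\end{equation}
The two requirements in \eqref{eq:m0} are compatible, by the definition of $\Sigma_{ab}$.

In case (R), take $u_0\in C^2_c(\Omega)$ equal to $\sqrt{\chi_0}$ on $B$. Put $y_0=u_0^2$, choose any measurable $m_0$ satisfying \eqref{eq:m0}, and set $f=A_{m_0}u_0$ and $u_\star=u_0-f$. For $u=s(m,0)$ we have $F(m,0)-F(m_0,0)=\frac12\|u-u_0\|^2+(f,u-u_0)$. Dirichlet's principle gives
\[
(f,u)\ge2(f,u_0)-\langle A_mu_0,u_0\rangle=(f,u_0)-\int_\Omega y_0\,(m-m_0),
\]
and \eqref{eq:support} follows.

In case (D), take nonnegative $g_1,g_2\in C_c^2(0,1)$ with disjoint supports, $g_1=\sqrt{\chi_0}$ on $B$ and $g_2\not\equiv0$. For $\mu\ge0$ put $\sigma_0=g_1-\mu g_2$ and $y_0=\sigma_0^2$. Outside the support of $g_2$, fix $m_0$ as in \eqref{eq:m0}; this does not involve $\mu$. As $m_0$ runs through the remaining choices allowed by \eqref{eq:m0}, the number $\mu\int m_0g_2$ fills a compact interval. By Fatou's lemma, its left endpoint is lower semicontinuous in $\mu$ and its right endpoint is upper semicontinuous. Both vanish at $\mu=0$ and tend to infinity with $\mu$. As in Lemma \ref{lem:halfline}, for some $\mu$ the interval contains $\int m_0g_1>0$. We may thus arrange that $\int m_0\sigma_0=0$. Now set
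\[
u_0(x)=\int_0^xm_0\sigma_0,\qquad f=-\sigma_0',\qquad u_\star=u_0+f .
\]
Then $f,u_\star\in H^1$ and $u_0=s(m_0,0)$. For $u=s(m,0)$ we have $F(m,0)-F(m_0,0)=\frac12\|u-u_0\|^2-(f,u-u_0)$. The flux $\sigma$ of $u$ differs from $\sigma_0$ by a constant, and $\int m\sigma=0$. Therefore
\[
(f,u)=\int_0^1m\sigma^2\le\int_0^1m\sigma_0^2=(f,u_0)+\int_0^1y_0\,(m-m_0),
\]
and \eqref{eq:support} follows again.

\emph{Step 2: the reference scenario.} Let $I_0(w):=J(w,0)+\frac12\|w-\xi_0\|^2$. We claim that
\begin{equation}\label{eq:ref}
I_0(w)\ge\inf I_0+\tfrac12\|s(\phi(w),0)-u_0\|^2\qquad\text{for all }w\in\Xi .
\end{equation}
Write $I_0(w)=F(\phi(w),0)+\int y_0\phi(w)+\int H(w;\xi_0,y_0)$. By \eqref{eq:support}, the inequality \eqref{eq:ref} holds with $I_*:=F(m_0,0)+\int y_0m_0+\int h(\xi_0,y_0)$ in place of $\inf I_0$. By \eqref{eq:m0} and \ref{T:chatter}, there are fields $v_i$, equal at each point to $w_-(\xi_0,y_0)$ or $w_+(\xi_0,y_0)$, with $\phi(v_i)\wstar m_0$. For these, $I_0(v_i)\to I_*$. Hence $\inf I_0=I_*$.

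\emph{Step 3: reduction to single scenarios.} We show that there is $\veps>0$ such that the conclusion holds for the data of Step 1 whenever
\begin{equation}\label{eq:regime}
\theta=1\qquad\text{and}\qquad\alpha,\delta,\vartheta\ge1/\veps .
\end{equation}
This suffices. Indeed, replacing $(f,u_\star,z)$ by $\sqrt\theta\,(f,u_\star,z)$ and $\gamma$ by $\theta\gamma$, and dividing $\Phi$ by $\theta$, turns the parameters $(\alpha,\delta,\vartheta,\theta)$ into $(\alpha,\delta/\theta,\vartheta/\theta,1)$. So for the given $\delta$ and $\vartheta$ we may take $\alpha=1/\veps$, $\theta=\veps\min\{\delta,\vartheta\}$ and the data $\sqrt\theta\,(f,u_\star)$.

Suppose that no such $\veps$ exists. Then, with $\theta=1$, there are $\alpha_j,\delta_j,\vartheta_j\to\infty$ and laws $\bbP_j$ such that $\mathcal U_{1/j}$ is non-null for $\bbP_j$ and \eqref{eq:P} has a solution $(z_j,\gamma_j;t_j,\bt_j)$. We apply Lemma \ref{lem:reduce} to each solution, viewed as a constant sequence. Part (ii) and Poincar\'e's inequality give $z_j\to0$ in $H^1_0(\Omega)$. In particular, all values of $F(\cdot,z_j)$ lie in a fixed interval $[0,C_0]$, and Remark \ref{rem:density} gives $|t_j|\le\kappa C_0/\vartheta_j$ almost surely. Stationarity in $\gamma$ reads
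\[
\kappa\,\E_j\Big[(1+t_j)\,\big(J(\xi+\bt_j,z_j)-\gamma_j\big)'_{+,\delta_j}\Big]=1 .
\]
The derivative $(\cdot)'_{+,\delta}$ is $(4\delta)^{-1}$-Lipschitz, so $\kappa(\cdot-\gamma_j)'_{+,\delta_j}\to1$ uniformly on $[0,C_0]$.

By Lemma \ref{lem:reduce}(iii), the displacement $\bt_j(\xi)$ is optimal for almost every scenario. We can therefore pick $\xi_j\in\mathcal U_{1/j}$ such that $|t_j(\xi_j)|\le\kappa C_0/\vartheta_j$ and $w_j:=\xi_j+\bt_j(\xi_j)$ minimizes
\[
I_j(w):=\ell_j(J(w,z_j))+\tfrac12\|w-\xi_j\|^2,\qquad \ell_j:=\kappa\,(1+t_j(\xi_j))\,(\cdot-\gamma_j)_{+,\delta_j}.
\]
Here $\ell_j'\to1$ uniformly on $[0,C_0]$. Let $\chi_j$ be as in the definition of $\mathcal U_{1/j}$, and put $m_j=\phi(w_j)$ and $y_j=y(m_j,z_j)$. Proposition \ref{prop:single}(i) gives numbers $\lambda_j\to1$ with
\begin{equation}\label{eq:pmp}
w_j(x)\in W\big(\xi_j(x),\lambda_jy_j(x)\big)\quad\text{for a.e. }x .
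\end{equation}

\emph{Step 4: the Laplacian of the sensitivity.} The sequence $(w_j)$ is bounded, and $I_j-\ell_j(0)\to I_0$ uniformly on bounded sets. Hence $(w_j)$ is minimizing for $I_0$. Pass to a subsequence with $m_j\wstar\bar m$. By \eqref{eq:ref}, $s(\bar m,0)=u_0$.

In case (R), this gives $(\bar m-m_0)u_0=0$. In case (D), the flux $m_0\sigma_0/\bar m$ has the same derivative as $\sigma_0$, and both vanish near $x=0$, so they are equal. In both cases $\bar m=m_0$ on $B$. Since $u_0-u_\star=\pm f$, the adjoint state at $(\bar m,0)$ is $u_0$ in case (R) and $-u_0$ in case (D). By Lemma \ref{lem:F}(ii), we have $u_j,p_j\to u_0$ in $H^1$ in the first case and $\sigma_j,-\tau_j\to\sigma_0$ in $H^1$ in the second. In particular, $y_j\to\chi_0$ in $L^1(B)$.

The state and adjoint equations give, in the two cases respectively,
\begin{align*}
\Delta y_j&=2u_jp_j\,m_j+2\nabla u_j\cdot\nabla p_j-p_j(f+z_j)-u_j(u_j-u_\star),\\
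y_j''&=\sigma_j^2\,m_j-2\sigma_j'\tau_j'+\tau_j(f+z_j)'-\sigma_ju_\star' .
\end{align*}
Let $K=2$ in case (R) and $K=1$ in case (D). These identities show that $\Delta y_j-K\chi_0m_j$ converges strongly in $L^1(B)$. Its limit in the sense of distributions is $\Delta\chi_0-K\chi_0m_0$. Therefore $v_j:=\lambda_jy_j-\chi_j\in W^{2,1}(B)$ satisfies
\begin{equation}\label{eq:v}
v_j\to0\qquad\text{and}\qquad\Delta v_j-K\chi_0\,(m_j-m_0)\to0\qquad\text{in }L^1(B).
\end{equation}

\emph{Step 5: the contradiction.} Let $N_j=N(\xi_j,\chi_j)$. Define $\varsigma_j=\operatorname{sign}(m_j-c)$ on $B\setminus N_j$ and $\varsigma_j=\operatorname{sign}v_j$ on $N_j$. By \eqref{eq:jump} and \eqref{eq:pmp}, we have $\varsigma_jv_j=|v_j|$ a.e.\ in $B$. The same relations and \eqref{eq:m0} give $\varsigma_j(m_j-m_0)\ge\varrho$ on $B\setminus(N_j\cup N_0)$. On $N_j\cup N_0$ this quantity is at least $-M\ge\varrho-2M$.

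Fix $\zeta\in C^\infty_c(B)$ with $0\le\zeta\le1$ and $\int\zeta\ge|B|/2$, and let $\underline\chi=\min_{\overline B}\chi_0$. By \eqref{eq:critical} and \eqref{eq:chi},
\[
\int_B\zeta\,\chi_0\,\varsigma_j(m_j-m_0)\ge\underline\chi\Big(\frac{\varrho|B|}2-4M\,|N_j\cup N_0|\Big)\ge\frac{\underline\chi\,\varrho\,|B|}4 .
\]
Kato's inequality \ref{T:kato} and \eqref{eq:v} now yield
\[
0=\lim_j\int_B|v_j|\,\Delta\zeta\ge\limsup_j\int_B\zeta\,\varsigma_j\,\Delta v_j\ge\frac{K\underline\chi\,\varrho\,|B|}4>0 .
\]
This contradiction proves the proposition.
\end{proof}

\subsection{The roughness criterion}

\begin{theorem}\label{thm:iff}
Consider case {\rm(R)} or {\rm(D)} with a nonconstant monotone link $\phi$. Fix $\beta\in(0,1)$ and $\delta,\vartheta>0$. For a Borel probability measure $\bbP$ on $L^2(\Omega)$, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $\bbP$-almost every $\xi$ is $2$-rough.
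\item For every translate $\phi(\cdot-l)$ of the link and all $f,u_\star,\alpha,\theta$, every minimizing sequence for \eqref{eq:P} is tight.
\item For every translate of the link and all $f,u_\star,\alpha,\theta$, problem \eqref{eq:P} has a solution.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem \ref{thm:exist} and Lemma \ref{lem:tight} show that (i) implies (ii) and that (ii) implies (iii). Suppose that (i) fails, so that the set $\mathcal N$ of paths that are not $2$-rough is non-null. Changing the signs of $\xi$ and $\bt$ if necessary, we may take $\phi$ nondecreasing. We use repeatedly that a countable cover of a non-null set has a non-null member.

Each $\xi\in\mathcal N$ agrees with a $C^2$ function on a set of positive measure on which $\xi\le X_*+l$, for some integer $l$. Shrinking $\mathcal N$, we may assume that $l$ does not depend on $\xi$. Replace $\phi$ by $\phi(\cdot-l)$. The half-line of Lemma \ref{lem:halfline} then becomes $(-\infty,X_*+l]$.

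Fix $\xi\in\mathcal N$. There are rationals $a<b$ and a set $E$ of positive measure on which $\xi$ agrees with a $C^2$ function and takes values in $S_{ab}$. By Lemma \ref{lem:ties}(ii), $(\xi,\tilde\psi(\xi))\in\Sigma_{ab}$ on $E$. By Lemma \ref{lem:ties}(iii), we may shrink $E$ so that $\tilde\psi(\xi)$ agrees on it with some $\chi_\xi\in C^2(\R^d)$. Let $x_0\in E$ be a density point of $E$, and note that $\chi_\xi(x_0)>0$. Take a sufficiently small ball $B\ni x_0$ with rational center and radius. Then $(\xi,\chi_\xi)$ is critical, and $\chi_\xi$ satisfies \eqref{eq:chi}.

Shrinking $\mathcal N$ again, we may assume that $a$, $b$ and $B$ do not depend on $\xi$. The space $\Xi\times W^{2,1}(B)$ has a countable base. Hence there is $\xi_0\in\mathcal N$ such that every neighborhood of $(\xi_0,\chi_{\xi_0})$ contains $(\xi,\chi_\xi)$ for a non-null set of $\xi\in\mathcal N$. For this pair, $\mathcal U_\veps$ is non-null for every $\veps>0$. Proposition \ref{prop:non} shows that (iii) fails.
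\end{proof}

\begin{remark}
The counterexamples have $\alpha$ large and $\theta$ small relative to $\delta$ and $\vartheta$; see \eqref{eq:regime}. The condition on $\theta$ serves only to make the effective weights of all scenarios nearly equal. For the risk-neutral support relaxation in \cite[(3.14)]{ACDR} with exponent $2$, the variables $\gamma$ and $t$ are absent and $\ell$ is the identity. The same proofs then give the equivalence at every fixed $\theta>0$.
\end{remark}

\section{Particular cases}\label{sec:cases}

We now make the criterion explicit for Gaussian fields, and describe its effect on the truncated problems that are solved in practice.

\subsection{Gaussian random fields}

Let $D_\eta\xi(x)=\xi(x+\eta)-\xi(x)$. The next lemma is a version of classical non-differentiability results for Gaussian paths, cf.\ \cite{GH}.

\begin{lemma}\label{lem:gauss}
Let $\xi$ be a measurable Gaussian field with paths in $L^2(\Omega)$. Suppose that there are nonzero vectors $\eta_i\to0$ such that $|\eta_i|^{-2k}\operatorname{Var}(D^k_{\eta_i}\xi(x))\to\infty$ for a.e.\ $x\in\Omega$. Then $\xi$ is almost surely $k$-rough.
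\end{lemma}

\begin{proof}
For an integer $R$, let $Z_{i,R}$ be the measure of the set of $x$ at which $D^k_{\eta_i}\xi(x)$ is defined and has modulus at most $R|\eta_i|^k$. The density of a Gaussian variable is bounded by the reciprocal of its standard deviation, so $\E[Z_{i,R}]\to0$ by dominated convergence. By Fatou's lemma, almost surely $\liminf_iZ_{i,R}=0$ for every $R$. On the other hand, suppose that a path agrees with a $C^k$ function on a set $E$. For large $R$ we then have $Z_{i,R}\ge\big|\bigcap_{l=0}^k(E-l\eta_i)\big|\to|E|$. Hence $|E|=0$.
\end{proof}

For Brownian motion, the variances in the lemma are proportional to $|\eta_i|$. Theorem \ref{thm:exist} therefore covers the diffusion problem of \cite[Section 6.1]{ABCV} with its full Karhunen--Lo\`eve expansion, provided that the exponential is clipped to make the equation uniformly elliptic. We use the clipped exponential in the next theorem as well.

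\begin{theorem}\label{thm:gauss}
Consider case {\rm(R)} or {\rm(D)} with $\phi(w)=\exp(\max\{-R,\min\{w,R\}\})$, where $R>0$. Fix $\beta\in(0,1)$ and $\delta,\vartheta>0$. There are $f,u_\star,\alpha,\theta$ with the following property. If $\bbP$ is the law on $L^2(\Omega)$ of a stationary Gaussian field on $\R^d$ with spectral density $S\not\equiv0$, then
\[
\text{\eqref{eq:P} has a solution}\quad\Longleftrightarrow\quad\int_{\R^d}|\omega|^4S(\omega)\,d\omega=\infty .
\]
For a Mat\'ern field of smoothness $\nu$, with any mean, variance and correlation length, a solution exists if and only if $\nu\le2$.
\end{theorem}

\begin{proof}
We first choose the data. Let $P(X)=(R-X)^2/(2M)$, where $M=e^R-e^{-R}$. Take $X_0<-R$ with $R-X_0>2Me^R$, and let $X\le X_0$. On $(-\infty,-R]$, the function $H(\cdot;X,P(X))$ is minimal only at $X$. On $(-R,R)$ its derivative is at most $R-X-P(X)e^{-R}<0$, and on $[R,\infty)$ it increases. Its values at $X$ and at $R$ coincide. Thus $W(X,P(X))=\{X,R\}$, and $(X,P(X))\in\Sigma_{ab}$ for any fixed $e^{-R}<a<b<e^R$.

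Take a ball $B$ with $\overline B\subset\Omega$, and apply Proposition \ref{prop:non} to the constant functions $\xi_0=X_0-1$ and $\chi_0=P(\xi_0)$. This fixes $f,u_\star,\alpha,\theta$ and $\veps$. Since $P$ is quadratic, $\xi\mapsto P(\xi)$ is continuous from $H^2(\Omega)$ to $W^{2,1}(B)$. Moreover,
\[
|N(\xi,P(\xi))|\le|\{\xi>X_0\}|\le\|\xi-\xi_0\|^2 .
\]
Hence $\mathcal U_\veps$ contains an $H^2(\Omega)$-ball around $\xi_0$.

Suppose that the fourth moment of $S$ is finite. Then the restriction of $\xi$ to a ball $\Omega'\supset\overline\Omega$ is a Gaussian element of $H^2(\Omega')$. A nonzero continuous functional on this space defines a nonzero compactly supported distribution $T$, and its variance is $\int|\widehat T|^2S$. This is positive, because $\widehat T$ is analytic and so vanishes only on a Lebesgue null set. The covariance operator is thus injective, and every open ball of $H^2(\Omega')$ has positive probability. So $\mathcal U_\veps$ is non-null, and \eqref{eq:P} has no solution.

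Suppose instead that the fourth moment is infinite. Then $\int(\omega\cdot e)^4S=\infty$ for some coordinate vector $e$. We have $\operatorname{Var}(D_\eta^2\xi(x))=\int|\exp(\mathrm i\,\omega\cdot\eta)-1|^4S(\omega)\,d\omega$. By Fatou's lemma, Lemma \ref{lem:gauss} applies with $\eta_i=e/i$, and Theorem \ref{thm:exist} gives a solution.

Finally, the Mat\'ern density is comparable to $(1+|\omega|^2)^{-\nu-d/2}$. Its fourth moment is infinite exactly when $\nu\le2$.
\end{proof}

In case (A), the same computation with first differences gives existence, for all data, whenever $\int|\omega|^2S=\infty$. This includes the Mat\'ern fields with $\nu\le1$.

\subsection{Finite-dimensional truncation of the noise}

Let $\Phi_N$ be the functional \eqref{eq:Phi} with $\Xi$ replaced by $\Xi_N=\Pi_N\Xi$ and $\bbP$ replaced by the law of $\Pi_N\xi$, under the constraints of \eqref{eq:P}. Displacements now take values in $\Xi_N$. We regard functions on $\Xi_N$ as functions on $\Xi$ by composing them with $\Pi_N$.

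\begin{theorem}\label{thm:trunc}
Let Assumption \ref{as:state} hold, and let $\E\|\xi\|^2<\infty$. Then each $\Phi_N$ has a minimizer $(z_N,\gamma_N;t_N,\bt_N)$, the values $\min\Phi_N$ converge to $\inf\Phi$, and $(z_N,\gamma_N)$ is precompact in $\rZ\times\R$. Moreover:
\begin{enumerate}[label=(\roman*)]
\item If $\xi$ is almost surely $k$-rough, then $(\bt_N)$ is tight, and every cluster point of $(z_N,\gamma_N)$ can be completed to a solution of \eqref{eq:P}.
\item If \eqref{eq:P} has no solution, then $\displaystyle\inf_K\,\limsup_{N\to\infty}\,\E\|\bt_N-\Pi_K\bt_N\|^2>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
The proofs of Lemmas \ref{lem:reduce} and \ref{lem:tight} hold with $\Xi_N$ in place of $\Xi$. There every bounded sequence is tight, so $\Phi_N$ has a minimizer. For any feasible point of $\Phi_N$, orthogonality gives
\begin{equation}\label{eq:lift}
\Phi(z,\gamma;t,\bt+\Pi_N\xi-\xi)=\Phi_N(z,\gamma;t,\bt)+\tfrac\theta2\,\E\|\xi-\Pi_N\xi\|^2 .
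\end{equation}
Hence $\liminf_N\min\Phi_N\ge\inf\Phi$. Conversely, let $(z,\gamma;t,\bt)$ be feasible for \eqref{eq:P}. The functions $\E[t\,|\,\Pi_N\xi]$ and $\Pi_N\E[\bt\,|\,\Pi_N\xi]$ are feasible for $\Phi_N$, and by martingale convergence they tend to $t$ in $\rT$ and to $\bt$ in $\bT$. The functional $\Phi$ is norm continuous in $(t,\bt)$, since $J(\cdot,z)$ is bounded and continuous. So \eqref{eq:lift} gives $\limsup_N\min\Phi_N\le\inf\Phi$.

It follows that $(z_N,\gamma_N;t_N,\bt_N+\Pi_N\xi-\xi)$ is a minimizing sequence for \eqref{eq:P}, and Lemma \ref{lem:reduce} gives the precompactness. This sequence is tight exactly when $(\bt_N)$ is, because $\Pi_N\xi-\xi\to0$ in $\bT$. Now (i) follows from Theorem \ref{thm:exist} and Lemma \ref{lem:tight}. If the quantity in (ii) vanished, $(\bt_N)$ would be tight, and Lemma \ref{lem:tight} would produce a solution.
\end{proof}

In the situation of (ii), every truncated problem is solvable and the optimal values converge. Nonexistence shows in the displacements, which carry a fixed amount of their cost into arbitrarily high modes.

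\section{Conclusions}\label{sec:concl}

For random reaction coefficients and one-dimensional diffusion coefficients, solvability of the risk-averse Rockafellian problem for all data is a property of the sample paths. Almost every path must differ from every $C^2$ function almost everywhere. Under this condition no compact embedding is needed, and the positive part need not be smoothed. When it fails, there are data for which the optimizer gains by building ever finer mixtures of two coefficient values. For Mat\'ern noise the transition occurs at $\nu=2$, and the endpoint is solvable.

Three questions are not settled here. First, for advection we have only a sufficient condition, and we do not know whether $1$-roughness can be weakened. Second, the converse is proved for $\delta>0$ and does not cover the unsmoothed CVaR. Third, for diffusion coefficients in dimension $d\ge2$ the state is not weak$^*$ continuous in the coefficient, so oscillations produce anisotropic composites. Whether rough noise prevents them is open.

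\end{document}
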